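# Measuring the Performance Gap in Multitask Metric Learning: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance gap between pooled and single-task learning has been proposed as a criterion for when multitask metric learning (mtML) works. Computed on training data, it is dominated by overfitting when tasks have far fewer examples than dimensions, which is when mtML is most needed. We prove that the population gap can nevertheless be measured to accuracy $\varepsilon$ from a number of examples per task that does not depend on the dimension $d$, given polynomially many tasks. The same algorithm learns the shared metric that would be optimal if every task had unlimited data. The labels are arbitrary, the tasks need not be related, and the inputs obey only a variance condition and an exponential tail bound. We also prove that the number of tasks, $d^{\exp(\varepsilon^{-\Theta(1)})}$, has the optimal form, and that the result fails for every heavier stretched-exponential tail. Finally, our method estimates the optimal value of a single support vector machine or logistic regression problem from a sublinear sample.

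## 1 Introduction

Metric learning fits a positive semidefinite (PSD) matrix $M$ so that the squared distance $(x-x')^\top M(x-x')$ is small for similar points and large for dissimilar ones. When there are many tasks with little data each, the standard approach writes the metric of task $t$ as $H_0+H_t$, a shared part plus a private part [10, 20]. To explain when this helps, Wang, Zhang, Liu, Shen and Pineau [26] introduced the *performance gap*: the optimal objective of one pooled metric minus that of separate metrics. They suggested it as a general measure of task similarity, and it has since been developed for transfer learning [24, 25].

This criterion seems circular. To evaluate it we must solve each task separately, and we turn to multitask learning because we cannot. With $n\ll d$ examples, a private metric of negligible norm can fit any labels. The empirical gap then reflects overfitting, and adding tasks does not remove this bias.

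Our first contribution settles **whether the gap can be measured without learning the tasks**. It can, and a number of examples per task that depends on the accuracy but not on $d$ is enough. We in fact solve the population mtML program, finding both its value and its shared metric. Our algorithm follows gradient descent on the population objectives, although it never obtains a usable estimate of any private iterate.

Our second contribution determines **what this measurement costs**. Every estimator needs either $\Omega(d)$ examples per task or $d^{\exp(c/\sqrt\varepsilon)}$ tasks, which matches our bound up to the power of $\varepsilon$. Exponential tails are the boundary: with tails $\exp(-s^\alpha)$ for any $\alpha<1$, polynomially many tasks leave the requirement at $\Omega(d)$ examples each.

The third contribution concerns linear predictors. Kong and Valiant [16] showed that the best achievable risk can be estimated from $o(d)$ examples for least squares, and for a logistic model with Gaussian inputs. We prove this for regularized convex margin losses, with arbitrary labels and unknown sub-exponential inputs.

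## 2 Multitask Metric Learning

Each task $t\in\{1,\dots,T\}$ is a distribution $\mathcal D_t$ of *constraints* $(v,y)$. Here $v=x-x'\in\mathbb R^d$ is the difference of a pair, with $y=1$ for a similar pair and $y=-1$ otherwise. We observe $n$ independent constraints from each task, independently across tasks. Pairing up $2n$ labeled points produces such a sample. The tasks are fixed, and need not be drawn from a common environment.

For a loss $\phi$, let
$$\mathcal L_t(M)=\inf_{b\in\mathbb R}\ \mathbb E_t\,\phi\big(y(v^\top Mv-b)\big).$$
As in [8], the threshold $b$ is optimized, here separately for each task. We use the regularizers
$$\mathcal R_0(H)=\mu_0\operatorname{tr}H+\lambda_0\|H\|_F^2,\qquad \mathcal R(H)=\mu\operatorname{tr}H+\lambda\|H\|_F^2,$$
which combine the two penalties used in [26]. The population mtML program is $J_{\rm mt}=\inf_{H_0\succeq0}J(H_0)$, where
$$J(H_0)=\mathcal R_0(H_0)+\frac1T\sum_{t=1}^T\ \inf_{H_t\succeq0}\big[\mathcal L_t(H_0+H_t)+\mathcal R(H_t)\big].\tag{1}$$
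Forcing $H_1=\dots=H_T=0$ gives the pooling-task value $J_{\rm pt}$, and forcing $H_0=0$ gives the single-task value $J_{\rm st}$. The population performance gap is
$$\mathcal G=J_{\rm pt}-J_{\rm st}.$$

Replacing expectations by sample averages fails badly. Take the hinge loss, $v\sim N(0,I)$ and $n\le d/16$. With high probability the Gram matrix of $v_1,\dots,v_n$ is at least $(d/4)I$, so their dual basis satisfies $\|v_i^*\|^2\le4/d$. The matrix $2\sum_{i:y_i=-1}v_i^*v_i^{*\top}$ has trace at most $8n/d$, and zero training loss at $b=1$. The empirical single-task value is therefore $O(n/d)$ whatever the labels are.

## 3 Theory

We begin with the assumptions. All proofs are in the supplementary materials.

**Definition 1 (Margin loss).** *A margin loss is a convex, nondecreasing, 1-Lipschitz function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)\le1$ and $\phi(-r)\le1/r$ for $r>0$.*

The hinge loss $(1+r)_+$ and the logistic loss $\log(1+e^r)$ are examples.

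**Definition 2 (Regularity).** *A task is $K$-regular, for $K\ge2$, if for every symmetric matrix $A$ and unit vector $u$,*
$$\operatorname{Var}(v^\top Av)\le K^2\|A\|_F^2,\tag{A1}$$
$$\mathbb E\exp(|\langle u,v\rangle|/K)\le2.\tag{A2}$$

These conditions do not involve the labels. They hold with $K$ independent of $d$ when $x,x'$ are independent draws from a law with bounded Poincaré constant: (A1) follows directly, and (A2) follows from exponential concentration [5]. They also hold for Gaussian mixtures with bounded means and a common covariance of bounded operator norm. The input distribution may change from task to task.

**Theorem 1.** *Let $\phi$ be a margin loss, $\mu_0,\mu\in[1/K,K]$, $\lambda_0,\lambda\in[0,K]$ and $\varepsilon,\delta\in(0,1)$. There are numbers $C$ and $m\le\exp((K/\varepsilon)^c)$, independent of $d,n,T,\delta$ and the tasks, with $c$ an absolute constant, such that the following holds. If all tasks are $K$-regular and*
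$$n\ge m,\qquad T\ge Cd^m/\delta,$$
*then with probability at least $1-\delta$, Algorithm 1 returns $\widehat H_0\succeq0$ and $\widehat J$ satisfying*
$$J(\widehat H_0)\le J_{\rm mt}+\varepsilon,\qquad|\widehat J-J_{\rm mt}|\le\varepsilon.$$
*The same holds for the pooling-task and single-task programs.*

**Corollary 1.** *Under these conditions, $\mathcal G$ can be estimated within $2\varepsilon$ with probability at least $1-2\delta$.*

**Remark 1.** *Each private metric has at least $d$ free parameters, and we see a bounded number of its constraints. Theorem 1 does not return these metrics. It tells us how much they would gain over pooling, and which shared metric is best to deploy before the tasks collect their own data.*

Next, we show that the large number of tasks and the tail condition are necessary. Call $(n,T)$ *$\varepsilon$-sufficient* for a class of tasks if some estimator is within $\varepsilon$ of $\mathcal G$ with probability at least $2/3$, for every $T$ tasks in the class. The estimator may use unlimited computation.

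**Theorem 2.** *Let $\phi$ be the hinge loss, and fix $\mu_0,\mu>0$ and $\lambda_0,\lambda\ge0$.*

*(a) There are $K,c>0$ such that, for every small enough $\varepsilon$, some $c_\varepsilon>0$ and all large $d$, no pair with*
$$n\le c_\varepsilon d,\qquad2\le T\le d^{\exp(c/\sqrt\varepsilon)}$$
*is $\varepsilon$-sufficient for $K$-regular tasks.*

*(b) Let $0<\alpha<1$, and weaken (A2) to $\mathbb E\exp(|\langle u,v\rangle/K|^\alpha)\le2$. There are $K,\varepsilon>0$ such that, for every $p\ge1$, some $c_p>0$ and all large $d$, no pair with $n\le c_pd$ and $2\le T\le d^p$ is $\varepsilon$-sufficient.*

**Remark 2.** *Theorems 1 and 2(a) give a dichotomy. Up to $d^{\exp(c/\sqrt\varepsilon)}$ tasks, the sample size per task must be at least linear in $d$. With $d^{\exp(\varepsilon^{-O(1)})}$ tasks, it can be constant. The proof also shows that the optimal value of one task cannot be estimated from $o(d)$ constraints. Theorem 1 is thus an effect of having many tasks.*

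For linear predictors, there is a saving even with one task. For a distribution $\mathcal D$ of $(x,y)\in\mathbb R^d\times\{\pm1\}$, let
$$V(\mathcal D)=\min_w\ \mathbb E\,\phi(y\langle w,x\rangle)+\lambda\|w\|^2.$$

**Theorem 3.** *Let $\phi$ be a margin loss and $\lambda\in[1/K,K]$, and suppose that $x$ satisfies (A2) in every task. There are $C$ and $m\le\exp((K/\varepsilon)^c)$, independent of $d,n,T$ and the tasks, such that $\frac1T\sum_tV(\mathcal D_t)$ can be estimated within $\varepsilon$, with probability at least $2/3$, whenever*
$$n\ge m+\frac{Cd}{(dT)^{1/m}}.$$
*In particular, $O(d^{1-1/m})$ examples suffice when $T=1$.*

## 4 Multitask Branching Gradient Descent (mt-BGD)

We first solve (1) by an ideal iteration whose length does not depend on $d$. We then replace its nonlinear operations by polynomials. A polynomial of an expectation has an unbiased estimator that uses boundedly many examples. Its variance is huge, but averaging over tasks removes variance.

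Throughout, "poly" denotes a quantity bounded by $(K/\varepsilon)^c$ for an absolute constant $c$. Put
$$\gamma=\frac\varepsilon8,\qquad\eta=\frac\gamma{2K^2},\qquad\phi_\gamma(r)=\frac1\gamma\int_0^\gamma\phi(r+s)\,ds.$$
Then $\phi_\gamma$ is convex, $0\le\phi_\gamma-\phi\le\gamma$, and $\phi_\gamma'$ is $(1/\gamma)$-Lipschitz with values in $[0,1]$.

Let $\Sigma_t=\mathbb E_tvv^\top$ and $X_t(v)=vv^\top-\Sigma_t$. Since the thresholds are free, we can use the centered scores
$$r_t(w,v)=\langle H_0+H_t,X_t(v)\rangle+\beta_t,\qquad w=\big(H_0,(H_t,\beta_t)_{t=1}^T\big).$$
We call $H_0$ and the pairs $(H_t,\beta_t)$ the *blocks* of $w$, and use the norm
$$\|w\|^2=\|H_0\|_F^2+\frac1T\sum_t\big(\|H_t\|_F^2+\beta_t^2\big).$$
For PSD blocks, the smoothed objective is
$$F(w)=f(w)+\mathcal R_0(H_0)+\frac1T\sum_t\mathcal R(H_t),\qquad f(w)=\frac1T\sum_t\mathbb E_t\phi_\gamma\big(yr_t(w,v)\big).$$

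The proximal map of $\eta\mathcal R$ on the PSD cone applies the function
$$\rho(s)=\frac{(s-\eta\mu)_+}{1+2\eta\lambda}$$
to the eigenvalues. Define $\rho_0$ likewise. Let $\operatorname{prox}$ apply these maps to the matrix blocks and leave each $\beta_t$ unchanged. The ideal iteration is
$$\bar w^0=0,\qquad\bar w^{j+1}=\operatorname{prox}\big(\bar w^j-\eta\nabla f(\bar w^j)\big).\tag{2}$$

**Lemma 1.** *There is $N=\mathrm{poly}$, depending only on $K$ and $\varepsilon$, such that $F(\bar w^N)\le J_{\rm mt}+4\gamma$.*

### 4.1 A Polynomial Iteration

The scores are unbounded, so we need polynomial approximation on the whole line. The next lemma is a form of a classical result [18].

**Lemma 2.** *Let $A\ge2$ and $\tau\in(0,1)$. Let $g$ be locally Lipschitz with $|g(s)|+|g'(s)|\le A(1+s^2)$ almost everywhere. There is a polynomial $p$ of degree at most $\exp((A/\tau)^c)$ with*
$$|g(s)-p(s)|\le\tau e^{|s|}\quad\text{for all }s\in\mathbb R.$$
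*If $g$ is even, $p$ can be chosen even.*

Under (A2), squared distances can have tails as heavy as $\exp(-\sqrt s)$, too heavy for a direct use of Lemma 2. Positive semidefiniteness resolves this: squared distances are nonnegative, so we can apply the lemma to their square roots. Set $B=2N$ and $S=3KB^2/\eta$.

**Lemma 3.** *For $\tau\in(0,1)$, there are polynomials $P_{\pm1},Q_{\pm1},\tilde\rho$ of degree at most $D\le\exp((K/(\varepsilon\tau))^c)$, independent of $d$ and the tasks, with the following properties.*

*(i) For every $K$-regular task, every $M\succeq0$ with $\operatorname{tr}M\le S$, and every $|\beta|\le B$, the score $r=\langle M,X_t(v)\rangle+\beta$ satisfies*
$$\|P_y(r)-\phi_\gamma(yr)\|_{L^2}\le\tau,\qquad\|Q_y(r)-y\phi_\gamma'(yr)\|_{L^2}\le\tau.$$

*(ii) We have $\tilde\rho(0)=0$. For symmetric $A$ with $\|A\|_F\le B$, the matrix $\tilde\rho(A)$ is PSD and is within $\tau$ of $\rho(A)$ in nuclear norm.*

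Starting from $w^0=0$, define
$$\begin{aligned}(G_t^j,g_t^j)&=\mathbb E_t\big[Q_y(r_t(w^j,v))\,(X_t(v),1)\big],\\ (H_t^{j+1},\beta_t^{j+1})&=\big(\tilde\rho(H_t^j-\eta G_t^j),\ \beta_t^j-\eta g_t^j\big),\\ H_0^{j+1}&=\rho_0(H_0^j-\eta\widehat G^j),\end{aligned}\tag{3}$$
where $\widehat G^j$ is a symmetric matrix supplied by the algorithm. Call round $j$ *accurate* if $\|\widehat G^j-\frac1T\sum_tG_t^j\|_F\le\tau$.

**Lemma 4.** *If $j\le N$ and all rounds before $j$ are accurate, then the blocks of $w^j$ have norm at most $B$, its matrices are PSD, and $\operatorname{tr}(H_0^j+H_t^j)\le S$ for all $t$. If all $N$ rounds are accurate, then*
$$F(w^N)\le F(\bar w^N)+\tau\cdot\mathrm{poly}.$$

We fix $\tau=1/\mathrm{poly}$ so that both $\tau$ and the last term are at most $\gamma$.

### 4.2 Unbiased Branching

The shared iterates in (3) are stored explicitly. The private iterates are only sampled. For a polynomial $p(s)=\sum_{k=0}^Dc_ks^k$ and a randomized procedure $Z$, write
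$$p[Z]=\sum_{k=0}^Dc_kZ_1\cdots Z_k,$$
where $Z_1,\dots,Z_D$ are independent runs. For scalar or matrix outputs, $\mathbb E\,p[Z]=p(\mathbb EZ)$. Every draw below uses a constraint of task $t$ that has not been used before.

---
**Algorithm 1** mt-BGD

**Input:** $n$ constraints from each of $T$ tasks.

1. Set $H_0^0=0$.
2. For $j=0,\dots,N-1$, run `Grad`$(j)$ once in each task. Let $\widehat G^j$ be the average of the matrix outputs, and set $H_0^{j+1}=\rho_0(H_0^j-\eta\widehat G^j)$.
3. In each task, draw $(v,y)$ and obtain matrices $H,H'$ from two runs of `Private`$(N)$. Compute
$$\widehat J_t=P_y[\texttt{Score}(N,v)]+\mu\operatorname{tr}H+\lambda\langle H,H'\rangle.$$

**Output:** $\widehat H_0=H_0^N$ and $\widehat J=\mathcal R_0(H_0^N)+\frac1T\sum_t\widehat J_t$.

---
**Algorithm 2** Branching samplers for task $t$

- `Private`$(0)$: return $(0,0)$.
- `Score`$(j,v)$: obtain $(H,\beta)$ from `Private`$(j)$ and draw $v'$. Return $\langle H_0^j+H,\ vv^\top-v'v'^\top\rangle+\beta$.
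- `Grad`$(j)$: draw $(v,y)$ and $v'$. Return $Q_y[\texttt{Score}(j,v)]\cdot(vv^\top-v'v'^\top,1)$.
- `Private`$(j+1)$: let $Z$ be the procedure $\texttt{Private}(j)-\eta\,\texttt{Grad}(j)$. Return $\tilde\rho[\text{matrix part of }Z]$ and the scalar part of the first run of $Z$.

---

For the pooling-task program, replace $\rho$ and $\tilde\rho$ by zero. For the single-task program, replace $\rho_0$ by zero.

**Computational Complexity.** Each task performs a number of matrix products that is independent of $d$, and the shared updates take $N$ eigendecompositions. For fixed $K$ and $\varepsilon$, the total is $O(Td^3)$ arithmetic operations.

## 5 Related Work

The decomposition into shared and private parameters comes from [10] and was applied to metrics in [20]. The performance gap was introduced in [26] as a training-sample quantity that controls model complexity, and was extended in [24, 25]. Zhao et al. [27] study a closely related population quantity as a divergence. Their plug-in estimator relies on uniform convergence within each distribution. Generalization bounds for metric learning [8, 14, 23] likewise concern samples large enough to learn the metric.

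Multitask learning from very small tasks is known to be possible when the private part is simple, such as a mixture index [15] or a predictor on a shared low-dimensional representation [1]. Sharp rates for estimating such a representation appear in [6]. Our private parts are arbitrary regularized metrics on $\mathbb R^d$. Theorem 1 thus gives an approximate solution to an incidental parameter problem [19] in which each nuisance parameter is far larger than its sample. Impossibility results for adaptation [11] concern prediction on a target task, which we do not attempt.

The closest work is that of Kong and Valiant [16], who estimate learnability using polynomials in the covariance matrix. Their statistics correspond to paths of samples. Nonquadratic losses lead to trees, and the PSD constraint adds a spectral nonlinearity. Tian, Kong and Valiant [22] recover a population of scalar parameters from a few observations of each.

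Several of our tools are borrowed. Unbiased estimation of a polynomial approximation, paired with a moment-matching lower bound, goes back to [7, 17]. Tree expansions of polynomial iterations appear in message passing [2]. The conformal map in the proofs of Lemma 2 and Theorem 2 is standard for the exponential weight; see [4, 18]. Hiding a moment-matched law in a random direction follows [9].

## 6 Conclusions

We have shown that the performance gap and the optimal shared metric can be obtained from tasks whose size does not grow with the dimension. We have also determined the form of the required number of tasks and the critical tail exponent. The constants are far too large for practical use, and Theorem 2 shows that in the worst case this is unavoidable for the number of tasks.

We have not determined the optimal dependence of $n$ on $\varepsilon$. Our upper bound also uses (A1), a positive trace penalty and free thresholds, and we do not know how far these can be relaxed.

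# Supplementary Materials

## A Proofs of the Lemmas

By (A1), $\mathbb E_t(\langle A,X_t\rangle+\beta)^2\le K^2(\|A\|_F^2+\beta^2)$. By duality, every square-integrable function $e(v,y)$ satisfies
$$\big\|\mathbb E_t[e\cdot(X_t,1)]\big\|\le K\|e\|_{L^2}.\tag{4}$$
Also $\frac1T\sum_t\mathbb E_tr_t(w,v)^2\le2K^2\|w\|^2$. Hence $f$ is convex, $2K$-Lipschitz and $(1/\eta)$-smooth. It follows that $w\mapsto w-\eta\nabla f(w)$ is nonexpansive, as is the proximal map.

In our norm, block $t$ of $\nabla f$ is $\mathbb E_t[y\phi_\gamma'(yr_t)(X_t,1)]$, and the shared block is the average of the matrix parts. By (4), each block has norm at most $K$.

**Proof of Lemma 1.** Choose $w$ whose unsmoothed objective is at most $J_{\rm mt}+\gamma\le2$. Then $\|H_0\|_F\le\operatorname{tr}H_0\le2K$. Replace $(H_t,\beta_t)$ by $(0,0)$ whenever this lowers the term of task $t$. Afterwards $\mathcal R(H_t)\le1+K\|H_0\|_F$, so all the matrices have norm at most poly.

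Next, clip each $\beta_t$ to $[-b_0,b_0]$. Suppose $\beta_t>b_0$, and put $Z=\langle H_0+H_t,X_t\rangle$. Clipping cannot increase the loss when $y=1$. When $y=-1$, the new loss is
$$\phi(-Z-b_0)\le\phi(-b_0/2)+(|Z|-b_0/2)_+\le\frac{2+Z^2/2}{b_0}.$$
The case $\beta_t<-b_0$ is symmetric. By (A1), clipping costs at most $\gamma$ for some $b_0=\mathrm{poly}$. Smoothing costs another $\gamma$. We obtain $w^\circ$ with $\|w^\circ\|\le\mathrm{poly}$ and $F(w^\circ)\le J_{\rm mt}+3\gamma$.

The proximal gradient inequality [3, Lemma 2.3] states that, for every feasible $w$,
$$F(\bar w^{j+1})\le F(w)+\frac{\|w-\bar w^j\|^2-\|w-\bar w^{j+1}\|^2}{2\eta}.$$
Taking $w=\bar w^j$ shows that the values do not increase. Taking $w=w^\circ$ and summing gives $F(\bar w^N)\le F(w^\circ)+\|w^\circ\|^2/(2\eta N)$. The last term is at most $\gamma$ for $N=\mathrm{poly}$. ∎

**Proof of Lemma 2.** Choose $s_0\le(A/\tau)^{O(1)}$ so that $2A(1+s^2)\le\tau e^{|s|}/3$ for $|s|\ge s_0$. Extend $g$ from $[-s_0,s_0]$ by reflection to a periodic Lipschitz function. The extension differs from $g$ by at most $\tau e^{|s|}/3$. By Jackson's theorem, it is within $\tau/3$ of a trigonometric polynomial whose number of terms, frequencies and coefficients are bounded by $(A/\tau)^{O(1)}$. It remains to approximate each $e^{i\omega s}$.

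The map $\omega(\zeta)=\frac4\pi\operatorname{artanh}\zeta$ sends the unit disc onto the strip $|\operatorname{Im}\omega|<1$, and $\omega(0)=0$. Therefore
$$e^{i\omega(\zeta)s}=\sum_{k\ge0}q_k(s)\zeta^k,$$
where $q_k$ is a polynomial of degree at most $k$. Cauchy's estimate gives $|q_k(s)|\le e^{|s|}$.

For real $\omega$, the point $\zeta=\tanh(\pi\omega/4)$ satisfies $1-|\zeta|\ge e^{-\pi|\omega|/2}$. Truncating the series at degree $D$ leaves an error of at most $e^{|s|}|\zeta|^D/(1-|\zeta|)$. For $D=\exp((A/\tau)^c)$, the combined error of all terms is at most $\tau e^{|s|}/3$. Take the real part, and also the even part if $g$ is even. ∎

**Proof of Lemma 3.** (i) Condition (A2) gives $\Sigma_t\preceq2K^2I$. With $B'=2K^2S+B$, we therefore have
$$0\le r+B'\le v^\top Mv+2B'.$$
The function $s\mapsto\cosh(\sqrt s/K)$ is convex on $[0,\infty)$. Diagonalizing $M$ and applying Jensen's inequality and (A2) gives
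$$\mathbb E\cosh\big(\sqrt{v^\top Mv}/(K\sqrt S)\big)\le2.$$
Let $L=2\max\{K\sqrt S,\sqrt{2B'}\}$ and $\xi=\sqrt{r+B'}/L$. Then $\mathbb Ee^{2\xi}\le4e<16$.

Apply Lemma 2, with tolerance $\tau/4$ and $A=\mathrm{poly}$, to the even functions
$$s\mapsto\phi_\gamma\big(y(L^2s^2-B')\big),\qquad s\mapsto y\phi_\gamma'\big(y(L^2s^2-B')\big).$$
An even polynomial in $\xi$ is a polynomial in $r$. The $L^2$ errors are at most $(\tau/4)(\mathbb Ee^{2\xi})^{1/2}\le\tau$.

(ii) The function $\rho(s)/s^2$, extended by zero at the origin, is nonnegative and vanishes for $s\le\eta/K$. Its Lipschitz constant is at most poly. A Bernstein polynomial $q$ of degree $\mathrm{poly}/\tau^2$ approximates it within $\tau/B^2$ on $[-B,B]$ and is nonnegative there. Set $\tilde\rho(s)=s^2q(s)$. The nuclear norm error is at most $(\tau/B^2)\|A\|_F^2\le\tau$. ∎

**Proof of Lemma 4.** We show by induction that the blocks of $w^j$ have norm at most $2j$, and that the PSD and trace conditions hold. Given this at step $j$, Lemma 3(i) and (4) show that each private gradient in (3) is within $K\tau$ of the true gradient at $w^j$. In an accurate round, the shared gradient is within $(K+1)\tau$.

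Since $3K\eta\le1$, the gradient step changes each block by at most 1. The exact proximal maps do not increase norms, and $\tilde\rho$ adds at most $\tau$. This proves the norm bound at step $j+1$. The new matrices are PSD by Lemma 3(ii). For $\|A\|_F\le B$, both $\operatorname{tr}\rho(A)$ and $\operatorname{tr}\rho_0(A)$ are at most $KB^2/\eta$. This gives the trace bound and completes the induction. The same norm bounds hold for (2).

In the norm on $w$, each gradient step and each proximal step introduces an error of at most $\tau$. By nonexpansiveness, (2) and (3) stay within $2N\tau$ of each other, both before and after every proximal step. Thus $f$ and the Frobenius penalties differ at the final iterates by at most $\tau\cdot\mathrm{poly}$.

For the trace penalties, let $\|A\|_F,\|A'\|_F\le B$, and sort the eigenvalues of both matrices. At most $2(KB/\eta)^2$ positions contain an eigenvalue above $\eta/K$. Since $\rho$ is 1-Lipschitz, the Cauchy–Schwarz and Hoffman–Wielandt inequalities give
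$$|\operatorname{tr}\rho(A)-\operatorname{tr}\rho(A')|\le\frac{\sqrt2KB}\eta\|A-A'\|_F.$$
The same holds for $\rho_0$. Apply this to the inputs of the last proximal step, use Lemma 3(ii), and average over tasks. ∎

## B Proof of Theorem 1

Condition on all constraints used before round $j$. This fixes $H_0^0,\dots,H_0^j$, and hence the private iterates of (3) up to step $j$. Since all draws are fresh, induction on $i\le j$ gives
$$\mathbb E\,\texttt{Private}(i)=(H_t^i,\beta_t^i),\qquad\mathbb E[\texttt{Score}(i,v)\mid v,y]=r_t(w^i,v),\qquad\mathbb E\,\texttt{Grad}(i)=(G_t^i,g_t^i).$$
The sampled private matrices need not be symmetric, since only their means matter.

A call to `Private`$(i+1)$ makes at most $D(D+1)$ calls to `Private`$(i)$ and draws at most $D(D+2)$ further constraints. If the level-$i$ outputs have total degree $e_i$ in the drawn vectors, then $e_{i+1}\le D(2+D(e_i+2))$. So the number of constraints used per task, and the degree of every output, are at most
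$$m_0=(2D)^{O(N)}\le\exp(\mathrm{poly}).$$

Suppose that the earlier rounds were accurate, so that $\|H_0^i\|_F\le B$ for $i\le j$. The Frobenius norm is submultiplicative, and the polynomial coefficients do not depend on $d$. Each sampler output therefore has norm at most $C_1(1+\max_l\|v_l\|)^{m_0}$, where the maximum is over the vectors it draws. By (A2), $\mathbb E\|v\|^{2m_0}\le C_2d^{m_0}$. The trace in step 3 of Algorithm 1 costs at most another factor $\sqrt d$. With $m=m_0+1$, each quantity averaged over tasks thus has second moment at most $C_3d^m$.

These quantities are conditionally independent across tasks. By Chebyshev's inequality, their average is more than $\tau$ from its mean with probability at most $C_3d^m/(T\tau^2)$. Take $C=(N+1)C_3/\tau^2$. With probability at least $1-\delta$, every round is accurate and $\widehat J$ is within $\tau$ of its conditional mean. By Lemma 3(i), that mean is within $\tau$ of $F(w^N)$.

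Finally, $\phi_\gamma\ge\phi$ and Lemmas 1 and 4 give
$$J_{\rm mt}\le J(\widehat H_0)\le F(w^N)\le J_{\rm mt}+5\gamma.$$
Since $5\gamma+2\tau\le\varepsilon$, both claims follow. The zero map is the proximal map of the constraint $H=0$, so the same argument covers the two restricted programs. Subtracting their estimates proves Corollary 1. ∎

## C Proof of Theorem 2

Take $\alpha=1$ for part (a). In Steps 1–3, constants depend only on $\alpha,\mu,\lambda$.

**Step 1: A scalar problem.** For a law $\pi$ of $(a,y)\in\mathbb R\times\{\pm1\}$ with $\mathbb Ey=0$, let
$$U(\pi)=\min_{\theta\ge0,\ b}\ \mathbb E\,\phi\big(y(\theta a^2-b)\big)+\mu\theta+\lambda\theta^2.$$
The objective equals 1 at the origin. It is at least $\mu\theta$, and also at least $|b|/2-\theta\,\mathbb Ea^2$. So the minimizers lie in a compact set determined by $\mu$ and $\mathbb Ea^2$.

Let $q(a)\propto\exp(-|a/A|^\alpha)$ be a probability density. For an even function $h$ with $|h|\le q$ and $\int h=0$, let $\pi_h$ have joint density $(q(a)+yh(a))/2$. Let $h_1$ equal $q/2$ where $|a|$ is below its median, and $-q/2$ elsewhere. Fix $A\ge1$ large enough that $\int a^2h_1<-\mu$.

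For $\pi_{h_1}$, the derivative of the objective in $\theta$ at the origin is negative, so $U(\pi_{h_1})<1$. A minimizer $(\theta,b)$ has $\theta>0$, since $\theta=0$ gives loss at least 1. It also has $b>-1$, since otherwise every similar pair loses at least 2. Put
$$\psi(a)=\tfrac12\big[\phi(\theta a^2-b)-\phi(b-\theta a^2)\big].$$
This function is even, continuous and piecewise quadratic. Its derivative jumps at $a_0=\sqrt{(1+b)/\theta}>0$. Evaluating the objective at the same $(\theta,b)$ shows that
$$U(\pi_{h_1+h_2})\le U(\pi_{h_1})+\int h_2\psi\tag{5}$$
for every even $h_2$ with $|h_2|\le q/2$ and $\int h_2=0$.

**Step 2: A perturbation for $\alpha=1$.** For even $k\ge6$ and $W\ge1$, define the real even function
$$\chi(a)=\int_{\mathbb R}\tanh^k(\pi\omega/4)\,e^{-\omega^2/W^2}e^{i\omega a}\,d\omega.$$
Its Fourier transform vanishes to order $k$ at zero. Hence $\chi''$ and its translates are orthogonal to all polynomials of degree below $k$.

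On the strip $|\operatorname{Im}\omega|\le1$, we have $|\tanh(\pi\omega/4)|\le1$ and
$$|1-\tanh^k(\pi\omega/4)|\le\min\big\{2,\ 2ke^{-\pi|\operatorname{Re}\omega|/2}\big\}.$$
Shifting the contour to $\operatorname{Im}\omega=\operatorname{sign}a$ therefore gives
$$|\chi''(a)|\le CW^3e^{-|a|},\qquad\big|\chi(a)-\sqrt\pi\,We^{-W^2a^2/4}\big|\le C(\log k)e^{-|a|}.$$

The distribution $\psi''$ is a bounded function plus finitely many point masses, one of which has weight $c_0\ne0$ at $a_0$. Integrating by parts,
$$\int\chi''(a-a_0)\psi(a)\,da=c_0\sqrt\pi\,W+O(\log k).$$
Let $W$ be a large constant multiple of $\log k$, and set
$$h_2(a)=\pm cW^{-3}\big[\chi''(a-a_0)+\chi''(a+a_0)\big].$$
For small $c$ and the appropriate sign, $|h_2|\le q/2$ and $\int h_2\psi\le-c'/\log^2k$.

**Step 3: A perturbation for $\alpha<1$.** Fix $\alpha<\alpha'<1$. Following Ingham [13], let
$$\nu(a)=\prod_{j\ge1}\left(\frac{\sin(aj^{-1/\alpha'})}{aj^{-1/\alpha'}}\right)^2.$$
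This is a nonzero even entire function, and $0\le\nu(a)\le4^{-\lfloor|a/2|^{\alpha'}\rfloor}\le Cq(a)$ on $\mathbb R$. Its Fourier transform is supported in $[-\omega_0,\omega_0]$, where $\omega_0=2\sum_jj^{-1/\alpha'}$. For $\omega>\omega_0$, all moments of $\nu(a)\cos(\omega a)$ therefore vanish.

Suppose that $\int\psi(a)\nu(a)\cos(\omega a)\,da=0$ for every $\omega>\omega_0$. Then $\psi\nu$ has a compactly supported Fourier transform and is analytic. This is impossible, because $\psi$ equals different quadratics on the two sides of $a_0$. So for some $\omega>\omega_0$, a small multiple $h_2$ of $\nu(a)\cos(\omega a)$ satisfies $|h_2|\le q/2$ and $\int h_2\psi<0$.

**Step 4: The tasks.** Let $\pi=\pi_{h_1}$ and $\pi'=\pi_{h_1+h_2}$. Under both laws, $y$ is uniform and $a$ is symmetric given $y$. Their conditional moments of order below $k$ agree, and $\mathbb E[ya^2]<0$. By (5), we can arrange that
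$$U(\pi)-U(\pi')\ge9\varepsilon.$$
For $\alpha=1$ and small $\varepsilon$, this holds with $k/4-1\ge\exp(c/\sqrt\varepsilon)$. For $\alpha<1$, it holds with one fixed $\varepsilon$ and every $k$. It remains to rule out $T\le d^{k/4-1}$.

We first make the supports finite. Richter's theorem [21] states that the expectations of finitely many integrable functions under a probability law are also realized by a finitely supported probability law. Apply it to each law of $(|a|,y)$, preserving:

- the expectations of $\mathbf 1\{y=\pm1\}|a|^j$ for $j<k$;
- the expectation of $\exp(|a/A|^\alpha/2)$;
- the expected loss at each point of a fine finite net of the compact set in Step 1.

Then give $a$ a uniform random sign. On that compact set, the Lipschitz constant of the objective depends on the law only through $\mathbb Ea^2$. So a fine enough net changes each value of $U$ by at most $\varepsilon/2$. We keep the names $\pi,\pi'$.

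For a unit vector $u$, let $\mathcal D_{\pi,u}$ be the task
$$v=au+\sigma g,\qquad(a,y)\sim\pi,\quad g\sim N(0,I_d)\text{ independent},\quad0<\sigma\le1.$$
For symmetric $M$, expanding the quadratic form gives
$$\operatorname{Var}(v^\top Mv)\le3(\mathbb Ea^4+4\mathbb Ea^2+2)\|M\|_F^2.$$
The preserved exponential moment gives the required tail bound. Thus the task is in the required class, with $K$ independent of $d,k,\varepsilon$.

Conditionally on $\langle u,v\rangle$ and $y$, the mean of $v^\top Mv$ is $(u^\top Mu)\langle u,v\rangle^2$ plus a constant, which the threshold absorbs. By Jensen's inequality, replacing $M\succeq0$ by $(u^\top Mu)uu^\top$ does not increase the loss. Nor does it increase the penalty. The single-task value is therefore the scalar value with $a$ replaced by $a+\sigma\langle u,g\rangle$, which we denote by $U_\sigma(\pi)$. Only $\theta\le1/\mu$ matters, so $|U_\sigma-U|\le C\sigma$. Choose $\sigma$, independently of $d$, so that
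$$U_\sigma(\pi)-U_\sigma(\pi')\ge7\varepsilon.$$

Form $\lfloor T/2\rfloor$ couples of tasks. For each couple, independently draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and take $\mathcal D_{\pi,u}$ together with its label-flipped copy. If $T$ is odd, add a task with $v=0$ and uniform labels.

The inequality $\phi(r)\ge1+r$ shows that the two losses of a couple are at least $1\pm\mathbb E_\pi[ya^2]\,u^\top Mu$. Hence the pooled value is 1, and each flipped task has single-task value 1. For every choice of directions,
$$\mathcal G=\frac{\lfloor T/2\rfloor}T\big(1-U_\sigma(\pi)\big).$$
The gaps obtained from $\pi$ and $\pi'$ differ by at least $7\varepsilon/3>2\varepsilon$.

**Step 5: Indistinguishability.** Constants may now depend on $k,\sigma,\pi,\pi'$, but not on $d,n,T$. Rescale $v$ and $a$ by $1/\sigma$, and let $A_1$ bound the rescaled $|a|$. The data of one couple are equivalent to $2n$ draws from $\mathcal D_{\pi,u}$.

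Use as reference law a standard Gaussian $v$ with an independent uniform label. The likelihood ratio of one draw is
$$\Lambda_{\pi,u}(v,y)=\mathbb E_\pi\big[e^{a\langle u,v\rangle-a^2/2}\mid y\big].$$
Let $s=\langle u,u'\rangle$. Under the reference law,
$$\mathbb E[\Lambda_{\pi,u}\Lambda_{\pi',u'}]=\mathbb E\cosh(saa')=:\kappa_{\pi\pi'}(s),$$
where $a,a'$ are drawn independently from $\pi,\pi'$ given a common uniform label. Each of $\kappa_{\pi\pi},\kappa_{\pi\pi'},\kappa_{\pi'\pi'}$ lies between 1 and $e^{A_1^4s^2/2}$. By moment matching, they differ by at most $C|s|^k$ on $[-1,1]$.

For independent uniform $u,u'$, the squared $L^2$ distance between the two mixture likelihood ratios of a couple is therefore
$$\mathbb E\big[\kappa_{\pi\pi}^{2n}-2\kappa_{\pi\pi'}^{2n}+\kappa_{\pi'\pi'}^{2n}\big]\le Cn\,\mathbb E\big[|s|^ke^{nA_1^4s^2}\big].$$
The variable $s$ is an average of $d$ independent signs, so $\mathbb Es^{2k}\le Cd^{-k}$ and $\mathbb Ee^{ds^2/4}\le\sqrt2$. For $n\le d/(8A_1^4)$, the Cauchy–Schwarz inequality bounds the display by $Cd^{1-k/2}$.

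The total variation distance between the two complete experiments is thus at most $CTd^{1/2-k/4}$. For $T\le d^{k/4-1}$, this tends to zero. An $\varepsilon$-accurate estimator would identify the experiment with probability at least $2/3$ under each, which requires total variation at least $1/3$. ∎

## D Proof of Theorem 3

In each task, consider the iteration
$$w^0=0,\qquad w^{j+1}=\frac{w^j-\eta\,\mathbb E[Q_y(\langle w^j,x\rangle)x]}{1+2\eta\lambda}.$$
Condition (A2) gives $\mathbb E\langle w,x\rangle^2\le2K^2\|w\|^2$. So the smoothed loss is again $(1/\eta)$-smooth, and $\|\mathbb E[ex]\|\le\sqrt2K\|e\|_{L^2}$. The minimizer defining $V$ has squared norm at most $K$.

For $\|w\|\le B$ and $L=2KB$, we have $\mathbb E\exp(2|\langle w,x\rangle|/L)\le2$. Applying Lemma 2 to $s\mapsto\phi_\gamma(yLs)$ and $s\mapsto y\phi_\gamma'(yLs)$ gives polynomials $P_y,Q_y$ with $L^2$ error at most $\tau$. The proximal map is linear and needs no approximation. The proximal gradient inequality and the nonexpansiveness argument of Section A now show that, for suitable $N$ and $1/\tau$ bounded by poly,
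$$\widetilde V=\mathbb E\,P_y(\langle w^N,x\rangle)+\lambda\|w^N\|^2$$
is within $3\varepsilon/4$ of $V$.

Expand the recursion, writing products of expectations with independent copies of $(x,y)$. Then $\widetilde V$ is a finite linear combination of expectations of kernels
$$\Gamma=\prod_iy_i^{e_i}\prod_{\{i,j\}\in E}\langle x_i,x_j\rangle,\qquad e_i\in\{0,1\},$$
where $E$ is the edge set of a tree on at most $m\le\exp(\mathrm{poly})$ vertices. The trees and coefficients do not depend on $d$ or the task. Estimate each $\mathbb E\Gamma$ by its average over ordered tuples of distinct examples. By Hoeffding's variance formula [12], this average has variance at most
$$C\sum_{I\ne\emptyset}n^{-|I|}\,\mathbb E\big(\mathbb E[\Gamma\mid z_I]\big)^2,$$
where $I$ ranges over vertex sets and $z_I=(x_i,y_i)_{i\in I}$.

Fix $I$, and root the tree at a vertex of $I$. For each other vertex $i$, define recursively
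$$Z_i=\mathbb E\Big[y_i^{e_i}x_i\prod_{j\text{ child of }i}\langle x_i,Z_j\rangle\ \Big|\ z_I\Big].$$
The vectors $Z_j$ of the children are independent of each other and of $x_i$.

If $i\notin I$, testing against a unit vector and using Hölder's inequality and (A2) gives $\|Z_i\|\le C\prod_j\|Z_j\|$. If $i\in I$, the same inequality applied to each coordinate gives
$$\mathbb E\|Z_i\|^2\le Cd\prod_j\mathbb E\|Z_j\|^2.$$
At the root there is no leading vector $x_i$, and hence no factor $d$. Therefore
$$\mathbb E\big(\mathbb E[\Gamma\mid z_I]\big)^2\le Cd^{|I|-1}.$$

After averaging over the $T$ independent tasks, the variance is at most
$$\frac C{dT}\sum_{j=1}^m\left(\frac dn\right)^j.$$
If $n\ge C'd/(dT)^{1/m}$ with $C'\ge1$, this is at most $Cm/C'$. For large $C'$, Chebyshev's inequality bounds the sampling error by $\varepsilon/4$ with probability at least $2/3$. ∎
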